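# FALSE SURFACES IN RANDOM DOT IMAGES AND THE SPEED OF COOPERATIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the stereo problem for slowly varying depth. Each point of the left image must be matched to a point of the same colour on the same row of the right image, and neighbouring disparities may differ by at most $\beta$. The dots are fair coin tosses, $\epsilon>0$ is arbitrary, and $\beta$ is large in terms of $\epsilon$.

We prove that, with high probability, two *independent* $n\times n$ images have an exact solution if the number $q$ of disparities exceeds $n^{2(1+\epsilon)/\beta}$, and have none if $q<n^{2(1-\epsilon)/\beta}$. On the infinite lattice there is a solution that follows any prescribed relief obeying certain slope bounds, and it is one-to-one if the relief is steep. A nearest-neighbour network that never discards a cell of an exact solution therefore needs $q^{(1-\epsilon)\beta/2}$ iterations to remove the false matches at a point. A simple network does it in $q^{(1+\epsilon)\beta/2}$. The results extend to every dimension.

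## 1. Introduction.

Cooperative stereo algorithms rest on the belief that false matches, although plentiful, do not organize themselves into surfaces [MP1], [MP2]. Marr [M1] made this his fundamental assumption of stereopsis.

For piecewise constant depth, Marroquin [M2] turned the belief into a convergence theorem. Under a condition on the region boundaries, his winner-take-all network stops after a number of iterations bounded by the diameter of the largest false cluster. For slowly varying depth, he proposed that two neighbouring matches should support each other when their disparities differ by at most $\beta$. Related limits on the disparity gradient appear in [BJ1] and [PMF1].

This raises two questions. How large are the false surfaces under the relaxed constraint? How long does a network take to dispose of them? For large $\beta$ we answer both, up to a factor $1\pm\epsilon$ in the exponent. For independent images of fair coin tosses in $m$ dimensions, we find:

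a) A false surface covering a whole image of side $n$ appears when the number of disparities reaches about $n^{m/\beta}$ (Theorem 1).

b) On the infinite lattice, a false surface can follow any given relief with suitably bounded slopes. The least possible error at $x$ is about $|x|^{m/\beta}$ (Theorem 2).

c) Among nearest-neighbour networks that never discard an exact solution, the best time to clear a point is about $q^{\beta/m}$ (Theorem 3).

If the candidate matches were independent, false surfaces would be supplied by Lipschitz percolation [D1]. They are not independent, because a long run of one colour obstructs an entire line of sight. Already on a single row this leads to the embedding problem of Grimmett, Liggett and Richthammer [GLR1], solved by Basu and Sly [BS1] and by Gács [G1]. Embeddings in more dimensions were considered in [GH1], and Basu, Sidoravicius and Sly [BSS1] extended the embedding theorem to random fields. Their maps may move points in any direction, so they are not stereo correspondences.

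The steep case of (b) gives an embedding that preserves every row. As far as we know, this is new for $m\ge2$, and the exponents are new even for $m=1$.

We borrow from Gács the idea of a hierarchy of traps, and of obstacles that must be crossed through holes. From Basu and Sly we borrow the idea of controlling the tail of a conditional crossing probability. A second moment for the number of embeddings appears in [GLR1]. Here we combine a hierarchical second moment with the Lovász local lemma, in a way that loses almost nothing in the exponent.

## 2. The Problem.

Fix a dimension $m\ge1$ and $0<\epsilon<1/2$. Throughout, $\beta$ is an integer larger than some $\beta_0(m,\epsilon)$. We use the following definitions:

1. *Sites* are points of $\mathbb Z^m$, $|\cdot|$ is the maximum norm, and $\Omega_n=\{x\in\mathbb Z^m:|x|\le n\}$. Sites at distance 1 are *neighbours*. *Rows* are lines parallel to the first basis vector $e$.

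2. Each of the images $L,R:\mathbb Z^m\to\{0,1\}$ consists of independent fair bits. Unless we say otherwise, the two images are independent. We say instead that they form a *stereogram* if $R(x+d^*(x)e)=L(x)$ on some fixed set of sites on which $x\mapsto x+d^*(x)e$ is one-to-one, the remaining bits of $R$ being drawn afresh.

3. A *solution* on a set of sites is an integer function $d$ such that
$$R(x+d(x)e)=L(x),\qquad |d(x)-d(x')|\le\beta\ \text{ for neighbours }x,x'.\tag{1}$$
It is *ordered* if $x\mapsto x+d(x)e$ is strictly increasing along each row.

4. A *relief* is a function $g:\mathbb R^m\to\mathbb R$ with Lipschitz constant at most $(1-\epsilon)\beta$ such that $g(x+se)-g(x)\ge-s/2$ for all $s>0$. It is *steep* if this difference is always at least $\epsilon\beta s$.

Remarks:

(i) As in the winner-take-all networks of [M2], each left point receives exactly one disparity. A solution that is not ordered may use a right point more than once.

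(ii) Every solution is a global minimum of any energy that simply penalizes violations of (1).

## 3. The Obstruction Caused by Runs.

We begin with the easy direction. An argument of this kind was used in [G2] for a related problem.

**Lemma 1:** Let $g$ be a relief and $0<\theta<m/(\beta+1)$. With probability tending to 1, there is a row of $\Omega_n$ on which no solution satisfies $|d-g|\le n^\theta$.

Proof:

Choose $\theta<\theta'<m/(\beta+1)$ and put $r=\lfloor\theta'(\beta+1)\log_2n\rfloor$. The map $x\mapsto x+g(x)e$ advances along rows at rate at least $1/2$. Hence the images of the middle halves of the rows of $\Omega_n$ contain at least a constant times $n^m/r$ disjoint strings of $r$ sites. With probability tending to 1, $R$ vanishes on one of them. Select such a string by looking at $R$ only.

Let $d$ be a solution on that row with $|d-g|\le n^\theta$. Since $\theta<1$, the point $x+d(x)e$ starts to the left of the string and ends to its right. Its steps are at most $\beta+1$. After its last visit to the left side, it therefore stays in the string for at least $\lfloor r/(\beta+1)\rfloor$ steps.

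So $L$ has a run of zeros of this length, starting at one of $O(n^\theta+r)$ sites determined by $R$. This has probability $O(n^{\theta-\theta'})$. ■

## 4. Traps and Patches.

### 4.1 Parameters.

Put
$$\kappa=\lceil100/\epsilon\rceil,\quad\tau=1/\kappa,\quad w=\lfloor\beta/(\kappa+2)\rfloor,\quad M=\kappa w,\quad\lambda=(1-\tau)M,\quad\mu=(1-6\tau)\lambda .$$
Then $(1-3\tau)\beta\le M\le\beta-2w$ and $\mu\ge(1-10\tau)\beta$. The scales are
$$\ell_0=\beta^{2/\tau^2},\quad\ell_{k+1}=\ell_k^{1+\tau},\quad\rho_k=\ell_k^\tau,\quad N_k=\rho_k^\tau,\quad H_k=\ell_{k+1}/N_k^2 .$$
In particular,
$$N_k\ge\beta^2,\qquad \frac1{\ell_0}+\sum_k\frac1{N_k}\le\frac1{4M}.\tag{2}$$
Inequalities between these quantities that are stated without comment hold for all $k$ once $\beta$ is large.

We now view the right image on a coarser grid. Write $X_x=L(x)$, and let $Y_y$ be the string of $M$ pixels $R(My_1+i,y_2,\dots,y_m)$, $0\le i<M$. Cut this string into $\kappa$ *windows* of length $w$.

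Let $b(y)$ be the number of windows that contain only one colour, and call $y$ *defective* if $b(y)>0$. Summing over the possible sets of such windows gives
$$\delta:=\mathbb E\big[2^{\lambda b(y)/\kappa};\,b(y)>0\big]\le(1+2^{1-\tau w})^\kappa-1 .\tag{3}$$
Thus $\delta$ is exponentially small in $\beta$, and so is smaller than any fixed power of $1/\ell_0$.

### 4.2 Definitions.

1. A *cell* is a pair $(x,y)$ of sites on the same row. The *left site* $x$ refers to $X$, and the *right site* $y$ to $Y$.

2. A *surface* is a continuous function $u:\mathbb R^m\to\mathbb R$ such that $\varphi(z)=z+u(z)e$ is an increasing bijection of each row. Write $I_x=\{x+se:|s|<1/2\}$. The surface *meets* $(x,y)$ if $\varphi(I_x)$ intersects $I_y$.

3. A *$k$-patch* is a pair $(K,a)$, with $K\subset\mathbb R^m$ compact and nonempty, and $a\in\mathbb Z$. We denote by $K^+$ the closed $\ell_k$-neighbourhood of $K$. A surface *carries* the patch if $u=a$ on $K^+$.

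4. A cell is *in* the patch if $x\in K$ and $y=x+ae$. It is *hidden* by the patch if $x\in K$ or $y\in K+ae$.

Since $\varphi$ is one-to-one, we have:

> (H) If a surface carries a patch and meets a cell hidden by it, then the cell is in the patch.

Next we define *$k$-traps* and *open* $k$-patches, by induction on $k$.

5. A cell is a 0-trap if its right site is defective. A 0-patch $(K,a)$ is open if there is an index $i$, its *phase*, such that for every site $x\in K$ the $i$-th window of $Y_{x+ae}$ contains the colour $X_x$.

6. A surface is *$k$-clear over $W$* if it carries a finite family of open $k$-patches with disjoint sets $K^+$, and every $k$-trap that it meets with left site in $W$ is in one of them.

7. A $(k+1)$-patch $(K,a)$ is open if some surface $u$ has the following properties:
   - $u=a$ outside $K$, and $|u-a|\le H_k$ everywhere;
   - $\varphi-\mathrm{id}$ and $\varphi^{-1}-\mathrm{id}$ are both $(1/N_k)$-Lipschitz;
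   - $u$ is $k$-clear over $K^+$, by means of patches $(K',a')$ with $K'^+\subset K$.

8. A $k$-trap $(x,y)$ is a $(k+1)$-trap unless it has a *bypass*. This is an open $k$-patch $(K,a)$ such that:
   - all of $K$ is within $H_k$ of $x$, and all of $K+ae$ is within $H_k$ of $y$;
   - it hides every $k$-trap $(x',y')$ with $|x'-x|,|y'-y|\le\ell_{k+1}/2$.

Remarks:

(i) *Locality.* By induction, whether $(x,y)$ is a $k$-trap depends only on $X$ within $\ell_k$ of $x$ and on $Y$ within $\ell_k$ of $y$. Whether a $k$-patch is open depends only on $X$ within $2\ell_k$ of $K$ and on $Y$ within $2\ell_k$ of $K+ae$. For $k=0$, all these distances may be replaced by zero.

(ii) *Symmetry.* In 7, $\varphi$ translates the complement of $K$ onto the complement of $K+ae$. So a cell that it meets has $x\in K^+$ exactly when $y\in K^++ae$. Rules 7 and 8 are therefore unchanged when we exchange the two images and replace $\varphi$ by $\varphi^{-1}$.

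(iii) By translation invariance, all cells have the same probability $p_k$ of being a $k$-trap.

## 5. From Clear Surfaces to Solutions.

This section is deterministic. Fix a relief $g$. On the coarse grid it is represented by
$$u_g(z)=\frac{z_1+g(z)}M-\frac12-z_1 .$$
Let $\gamma(h)$ be the larger of $0$ and $\sup_{z,\,s>0}[u_g(z+sh)-u_g(z)]/s$. This function is subadditive and positively homogeneous, and
$$M\gamma(h)+(M-1)h_1=\max\Big\{(M-1)h_1,\ \sup_{z,\,s>0}\frac{g(z+sh)-g(z)}s\Big\}\le M|h| .\tag{4}$$
In particular, $\gamma(h)\le2|h|$ and $\gamma(-e)\le1-1/(2M)$.

We call $u$ *$\sigma$-regular* if $u(z+h)-u(z)\le\gamma(h)+\sigma|h|$ for all $z,h$. This property may be checked locally, and it is preserved by maxima and minima. If $\sigma\le1/(4M)$, a $\sigma$-regular function is a 3-Lipschitz surface. The function $u_g$ is 0-regular.

**Lemma 2:** Let $u$ be $\sigma$-regular and $(k+1)$-clear over a bounded set $W$, and let $\sigma'=\sigma+1/N_k\le1/(4M)$. Then there is a $\sigma'$-regular surface $u'$, $k$-clear over $W$, with $|u'-u|\le9H_k$. The new patches, and the points where $u'\ne u$, lie inside the old patches or within $\ell_{k+1}$ of the left site of a $k$-trap met by $u$.

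Proof:

On each old patch, replace $u$ by the surface given by definition 7. The result $u_1$ is $\sigma'$-regular, because $\gamma\ge0$. It inherits the $k$-patches of those surfaces.

Call a $k$-trap *exposed* if $u_1$ meets it, its left site is in $W$, and it is in no inherited patch. By definition 7, its left site is farther than $\ell_{k+1}-1$ from every old set $K$. It is therefore met by $u$ and is not a $(k+1)$-trap. So it has a bypass.

Put $r=\ell_{k+1}/20$. Choose a maximal set of exposed traps whose left sites are more than $2r$ apart. Let $(x,y)$ be one of them, with bypass $(K',a)$. Write $\gamma'=\gamma+\sigma'|\cdot|$ and
$$\overline u(z)=a+\min_{p\in K'^+}\gamma'(z-p),\qquad\underline u(z)=a-\min_{p\in K'^+}\gamma'(p-z).$$
The median of $\underline u,u,\overline u$ is $\sigma'$-regular and equals $a$ on $K'^+$.

For $p\in K'^+$ we have $|p-x|\le2H_k$. Also, $y_1-x_1$ is within 3 of $u(x)$ and within $2H_k$ of $a$. Hence $|u(p)-a|\le9H_k$. The regularity of $u$ now gives
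$$\max\{u(z)-\overline u(z),\ \underline u(z)-u(z)\}\le9H_k-\mathrm{dist}(z,K'^+)/N_k .$$
So the median differs from $u$ by at most $9H_k$. It equals $u$ when $|z-x|\ge11H_kN_k$, and $11H_kN_k<r$.

The cubes of radius $r$ about the chosen left sites are disjoint and miss the old patches. Let $u'$ be the corresponding median on each cube, and $u_1$ elsewhere. It is $\sigma'$-regular, and it carries the inherited patches and the chosen bypasses.

Finally, let $u'$ meet a $k$-trap $(x',y')$ with $x'\in W$. If $|x'-x|\le2r$ for a chosen $(x,y)$, then
$$|y'-y|\le1+4(2r+1)+9H_k\le\ell_{k+1}/2 .$$
The trap is hidden by the bypass, and so is in it by (H). Otherwise the trap is met by $u_1$. By maximality it is not exposed, so it is in an inherited patch. ■

Note that going down from level $k$ to level 0 changes the surface by at most $\sum_{j<k}9H_j\le\ell_k$.

**Lemma 3:** Let $u$ be $\sigma$-regular, with $\sigma\le\sum_k1/N_k$, and 0-clear over a set of sites $W$. Then there is a solution on $W$ with $|d-g|\le M(|u-u_g|+1)$. It is ordered if $g$ is steep.

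Proof:

For each patch $(K,a)$, of phase $i$, add to $u$ the function
$$\Big(\frac{i-1/2}\kappa-\frac12\Big)\max\{0,\ 1-\mathrm{dist}(z,K)/\ell_0\}.$$
By (2), the result $\tilde u$ is $1/(4M)$-regular. Put $F(x)=M(x_1+\tilde u(x)+1/2)$. This is a position on the row of $x$ in $R$, where we let pixel $j$ occupy $[j,j+1]$.

If $x\in W$ belongs to some $K$, then $F(x)$ is the centre of a window containing the colour $L(x)$. Otherwise $F(x)$ lies in the string $Y_y$ of a cell $(x,y)$ that is met by $u$ and is in no patch. Then $y$ is not defective, and all its windows contain both colours.

In either case we can choose a matching pixel $x_1+d(x)$ within $w$ of $F(x)$. This gives the bound on $|d-g|$. For neighbours $x,x+h$ we get
$$d(x+h)-d(x)\le M\gamma(h)+(M-1)h_1+\tfrac14+2w .$$
By (4), this integer is at most $M+2w\le\beta$. If $g$ is steep and $h=-e$, it is at most $-\epsilon\beta+\frac14+2w<0$, so the solution is ordered. ■

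## 6. The Probability of a Trap.

**Proposition 1:** There is a constant $c=c(m)$ such that, with $\alpha_k=\min\{c+k,\mu\}$,
$$p_k\le\ell_k^{-\alpha_k}\quad\text{for all }k.\tag{5}$$

The proof occupies this section. For $k=0$ it follows from (3). We assume (5) up to level $k$, fix a cell $(x^0,y^0)$, and try to build a bypass for it.

### 6.1 Heavy Sites and Nodes.

We condition on one of the two images. A site of that image is *$j$-heavy* if a given cell containing it is a $j$-trap with conditional probability greater than
$$\eta_j=\ell_{j+1}^{-m-1}.$$
The choice of cell is immaterial, by stationarity. Heaviness depends only on the letters within $\ell_j$ of the site. By Markov's inequality,
$$\mathbb P(\text{a given site is }j\text{-heavy})\le\ell_j^{2m+2-\alpha_j},\qquad j\le k.\tag{6}$$

Apart from locality, we need only one fact about level 0.

> (F) There is a weight $\omega\ge1$, depending on the letter at a site and equal to 1 unless the site is 0-heavy, with $\mathbb E[\omega^\lambda;\text{0-heavy}]\le\delta$. The conditional probability that a 0-patch is open is at least the product of $(1-\delta)/\omega$ over the sites it covers in the conditioned image.

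If we condition on $X$, no site is 0-heavy. We take $\omega=1$, since a patch without defective sites is open.

If we condition on $Y$, the 0-heavy sites are the defective ones, and we take $\omega=2^{b/\kappa}$. Indeed, some phase has at most $\sum b/\kappa$ one-coloured windows, and each of them prescribes one bit of $X$.

By symmetry, the argument that follows applies to either image. We write it for $X$.

Let $\Lambda$ be the cube of radius $\ell_{k+1}$ about $x^0$. A *$j$-block* is a closed cube of the grid of mesh $\ell_j$. We identify a set $B$ of blocks with its union, and write $|B|$ for the number of blocks. For $j=0,\dots,k$ in turn, we define:

1. A $j$-block is *occupied* if it contains a $j$-heavy site of $\Lambda$ or intersects a $(j-1)$-node. For $j=k$, the blocks that intersect the cube of radius $4\ell_k$ about $x^0$ are also occupied.

2. Take the connected components of the closed $10\ell_j$-neighbourhood of the occupied blocks. For $j<k$, the *$j$-nodes* are the components that contain a $j$-heavy site of $\Lambda$. For $j=k$, the only node is the component containing $x^0$, called the *root*.

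3. For a $j$-node $B$, we denote by $B^{[r]}$ the closed $r\ell_j$-neighbourhood of its occupied blocks. Thus $B=B^{[10]}$. A $(j-1)$-node that intersects $B$ lies in $B^{[0]}$, and is called a *child* of $B$.

### 6.2 Opening a Patch over a Node.

**Lemma 4:** To each $j$-node $B\subset\Lambda$ one can attach a number $V(B)$ such that, for every integer $a$, the $j$-patch $(B^{[5]},a)$ is open with conditional probability at least $1/V(B)$. Moreover,
$$V(B)^\lambda\le2^{|B|}\prod_{x\in B}\omega(x)^\lambda\qquad(j=0),\tag{7}$$
$$V(B)^\lambda\le2^{|B|}\Big(3+\rho_{j-1}^{-(1-5\tau)\lambda}\prod_{A\text{ child of }B}2^{|A|}V(A)^\lambda\Big)\qquad(j\ge1).\tag{8}$$
The last term of (8) is omitted if $B$ has no children.

Proof:

All probabilities in this proof are conditional on $X$. For $j=0$, let $1/V(B)$ be the probability that the patch is open. Then (7) follows from (F).

*Plans.* A *plan* for $B$ chooses a shift $t_D\in\{1,\dots,\lfloor H_{i-1}\rfloor\}$ for each node $D$ of level $i\ge1$ among $B$ and its descendants. It determines offsets, by $a_B=a$ and $a_A=a_D+t_D$ when $A$ is a child of $D$.

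The patch of $D$ is $(D^{[5]},a_D)$. If $D$ has level $i\ge1$, its surface is
$$u_D(z)=a_D+t_D\max\{0,\ 1-\mathrm{dist}(z,D^{[0]})/\ell_i\}.$$
This has slope at most $N_{i-1}^{-2}$, and it carries the patches of the children of $D$.

A *test* of $D$ is a cell met by $u_D$, with left site in $D^{[6]}$, that is in no child's patch. We say that the test has level $i-1$, and that it *fails* if it is an $(i-1)$-trap.

The plan *succeeds* if no test fails and the patches of all its 0-nodes are open. By definition 7 and induction on the level, the patch of $B$ is then open.

*Dependence.* By (H), a test $(x,y)$ of $D$ satisfies
$$x\notin A^{[5]},\qquad y\notin A^{[5]}+a_Ae\qquad\text{for every child }A\text{ of }D.\tag{9}$$
So $x$ is not $(i-1)$-heavy, and the test fails with probability at most $\eta_{i-1}$.

The events belonging to a node $A$ and its descendants depend only on $Y$ in $A+a_Ae$. These sets are disjoint for siblings, because siblings have the same offset. The events of the proper descendants of $A$ depend only on $Y$ in $A^{[1]}+a_Ae$.

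Together with (9), this has two consequences. First, the openness events of the 0-nodes share no sites of $Y$ with each other or with any test. Second, a test of $D$ shares sites only with tests of $D$, of its parent, or of its children.

A right site belongs to at most 3 tests of each level. Hence a given test shares sites with tests of at most three levels $i'$, and with at most $3(5\ell_{i'+1})^m$ tests of level $i'$.

We use the local lemma in the following form ([EL1]; [AS1], Lemma 5.1.1 and its proof):

> Suppose finitely many events have weights $s_E\in[0,1)$. Suppose each event $E$ is independent of the collection of its non-neighbours, and $\mathbb P(E)\le s_E\prod(1-s_{E'})$, the product being over its neighbours. Then, given that any specified set of the other events do not occur, $E$ has probability at most $s_E$.

Give the failure of a test of level $i'$ the weight $2\eta_{i'}$. The neighbours of any test have total weight at most $18\cdot5^m/\ell_1\le1/2$, so the lemma applies.

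The node $B$ itself has at most $3(2\ell_j)^m|B|$ tests. Adding them one at a time to the tests of its descendants, we obtain
$$\mathbb P(\text{the plan succeeds})\ge2^{-|B|/(2\lambda)}\prod_{A\text{ child of }B}\mathbb P(\text{its restriction to }A\text{ succeeds}).\tag{10}$$

*Second moment.* Let $Z_B(a)$ be the average, over all plans, of the indicator of success divided by the probability of success. Its mean is 1. Put $V(B)=\mathbb EZ_B(a)^2$, which does not depend on $a$ and agrees with our definition at level 0. By the Cauchy–Schwarz inequality, some plan succeeds with probability at least $1/V(B)$.

By (10),
$$Z_B(a)\le2^{|B|/(2\lambda)}\ \frac1{\lfloor H_{j-1}\rfloor}\sum_t\ \prod_AZ_A(a+t).$$
Each product has mean 1 and second moment $\prod_AV(A)$. The products for $t$ and $t'$ are independent unless $\bigcup A$ intersects its translate by $(t-t')e$.

Write $s=\sum|A|$, and drop the index $j-1$ from $\ell,\rho,N,H$. The fraction of pairs $(t,t')$ for which there is such an intersection is at most
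$$\frac{s^2(2\ell+1)}{\lfloor H\rfloor}\le3\Big(\frac sN\Big)^2\frac{N^4}\rho\le\exp(2s/N)\,\rho^{-(1-4\tau)}\le2^{s/\lambda}\rho^{-(1-4\tau)}.$$
For these pairs we use Cauchy–Schwarz again. The result is
$$V(B)\le2^{|B|/\lambda}(1+v),\qquad v=\rho^{-(1-4\tau)}\prod_A2^{|A|/\lambda}V(A),$$
with $v=0$ if there are no children.

Distinguishing the cases $v\le1/\lambda$ and $v>1/\lambda$, we get $(1+v)^\lambda\le3+(2\lambda v)^\lambda$. Since $2\lambda\le\rho^\tau$, this proves (8). ■

### 6.3 Averaging over the Conditioned Image.

Being a node is not a local property. We therefore bound $V^\lambda$ by random variables that are local.

Choose $\chi=\chi(m)>0$ so small that $\sum(4\chi)^{|A|}\le1$, where the sum is over all finite connected sets of blocks containing a given block. Let $C_0=C_0(m)$ be a large constant, fixed below.

For *every* finite connected set $B$ of $j$-blocks, we define variables $U_j(B)$, $J_j(B)$ and $G_j(B)$ that depend only on $X$ in $B$.

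For $j=0$, a *scheme* is a set $S$ of sites of $B$ with $|B|\le C_0(1+|S|)$. Its value is $\prod_{x\in S}\omega(x)^\lambda\,\mathbf 1[x\text{ is 0-heavy}]$.

For $j\ge1$, a scheme consists of a set $S$ of sites and a family $\mathcal A$ of connected sets of $(j-1)$-blocks. We require the members of $\mathcal A$ and the cubes of radius $\ell_j$ about the sites of $S$ to be pairwise disjoint subsets of $B$, and
$$|B|\le C_0\Big(1+|S|+\sum_{A\in\mathcal A}\big(1+|A|/\rho_{j-1}\big)\Big).\tag{11}$$
The value of the scheme is
$$\prod_{x\in S}\mathbf 1[x\text{ is }j\text{-heavy}]\ \prod_{A\in\mathcal A}2^{|A|}G_{j-1}(A).$$
The factors of this product are independent.

Now let:

- $U_j(B)$ be the sum of the values of all schemes;
- $J_0(B)$ be the sum over schemes with $S\neq\emptyset$;
- $J_j(B)$, for $j\ge1$, be $\rho_{j-1}^{-(1-5\tau)\lambda}$ times the sum over schemes with $\mathcal A\ne\emptyset$;
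- $E_j(B)$ be the event that $U_j(B)\ge1$ and $B$ contains the cube of radius $\ell_j$ about some $j$-heavy site.

Finally, put
$$G_j(B)=2^{|B|}\big(3\cdot\mathbf 1_{E_j(B)}+J_j(B)\big).$$

An actual node $B$ has a natural scheme. For $j=0$, take all its heavy sites in $\Lambda$. For $j\ge1$, let $\mathcal A$ consist of its children, and let $S$ be a maximal set of its $j$-heavy sites in $\Lambda$ satisfying the disjointness requirement.

Every point of $B$ is within $16\ell_j$ of $S$, of a child, or of $x^0$. Walking around a spanning tree shows that a child $A$ can be covered by $O(1+|A|/\rho_{j-1})$ cubes of radius $\ell_j$. So the bound on $|B|$ required of a scheme holds if $C_0$ is large enough.

By induction on $j$, every node has $U_j(B)\ge1$, and every node other than the root satisfies $E_j(B)$. A second induction, using (7) and (8), gives for nodes contained in $\Lambda$:
$$V(B)^\lambda\le2^{|B|}(3+J_j(B)),\quad\text{which equals }G_j(B)\text{ if }j<k.\tag{12}$$

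We now fix $c=10(m+C_0+1)$.

**Lemma 5:** For $j\le k$ and every finite connected set $B$ of $j$-blocks,
$$\mathbb EU_j(B)\le\ell_j^{C_0}(3/\ell_j)^{|B|},\qquad\mathbb EJ_j(B)\le\ell_j^{-\alpha_j}(3/\ell_j)^{|B|},\qquad\mathbb EG_j(B)\le\ell_j^{3m+5-\alpha_j}\chi^{|B|}.$$

Proof:

We use induction on $j$. Suppose $j\ge1$. Multiply the value of each scheme by $\ell_j$ raised to the difference between the right and left sides of (11). This factor is at least 1. Take expectations, and then drop all restrictions relating the members of a scheme. Since $\ell_j^{C_0/\rho_{j-1}}\le2$, we get
$$\mathbb EU_j(B)\le\ell_j^{C_0-|B|}\exp(\Sigma_1+\Sigma_2),\tag{13}$$
where, by (6) and the induction hypothesis,
$$\Sigma_1=\sum_{x\in B}\ell_j^{C_0}\,\mathbb P(x\text{ is }j\text{-heavy})\le|B|\,\ell_j^{C_0+3m+3-\alpha_j},$$
$$\Sigma_2=\sum_{A\subset B}\ell_j^{C_0}4^{|A|}\,\mathbb EG_{j-1}(A)\le|B|\,\ell_{j-1}^{2C_0+5m+5-\alpha_{j-1}}.$$
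Both sums are at most $|B|/4$, which gives the first bound.

If we keep only the schemes with $\mathcal A\ne\emptyset$, the right side of (13) gains a factor $\Sigma_2$. Using $|B|\exp(|B|/2)\le3^{|B|}$, we find
$$\mathbb EJ_j(B)\le\ell_{j-1}^{\,4C_0+5m+5-\alpha_{j-1}-\tau(1-5\tau)\lambda}\,(3/\ell_j)^{|B|}.$$
The second bound follows, because $\tau^2\lambda$ is large and
$$(1+\tau)\alpha_j\le\alpha_{j-1}+1+\tau(1-6\tau)\lambda .\tag{14}$$

For $j=0$, the same computation has $\Sigma_2=0$ and $\Sigma_1\le|B|(2\ell_0)^m\ell_0^{C_0}\delta$. Keeping only $S\ne\emptyset$ gains a factor $\Sigma_1$. The first two bounds then follow from (3).

For the third bound, with any $j\ge0$, note that $\mathbb P(E_j(B))$ is at most $|B|\ell_j^{3m+3-\alpha_j}$ by (6). It is also at most $\mathbb EU_j(B)$. The geometric mean of these two bounds, with weights $1-1/\alpha_j$ and $1/\alpha_j$, gives
$$\mathbb P(E_j(B))\le|B|\,\ell_j^{3m+5-\alpha_j}(3/\ell_j)^{|B|/\alpha_j}.$$
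Since $(\log\ell_j)/\alpha_j\ge\min\{\tau,1/c\}\log\ell_0$, the number $(3/\ell_j)^{1/\alpha_j}$ is as small as we wish, uniformly in $j$. Together with the second bound, this gives the third. ■

### 6.4 Proof of Proposition 1.

We drop the index $k$ from $\ell,\rho,N,H,\alpha$. Suppose $(x^0,y^0)$ is a $k$-trap, and consider the $k$-traps that a bypass must hide.

Call two cells *separated* if their left sites are more than $2\ell$ apart and so are their right sites. Separated cells are traps independently. Hence two of the traps under consideration are separated with probability at most $\ell^{4m+4-2\alpha}$.

Suppose that no two are separated. Then either all their left sites are within $4\ell$ of $x^0$, or all their right sites are within $4\ell$ of $y^0$. Indeed, a trap violating the first condition has its right site within $2\ell$ of $y^0$. A trap violating the second has its left site within $2\ell$ of $x^0$. Two such traps would be separated.

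In the first case, every patch $(B^{[5]},a)$ over the root $B$ hides all the traps. We bound the probability that none of these patches is both open and close enough to be a bypass. There are three ways to fail.

(i) *The root has more than $2\lambda$ blocks.* The root contains a fixed block and has $U_k(B)\ge1$. By Lemma 5, the probability is at most
$$\ell^{C_0}\big(3/(\chi\ell)\big)^{2\lambda}\le\ell^{-3\lambda/2}.$$

(ii) *The root has at most $2\lambda$ blocks, but $V(B)>8\rho/N^5$.* Here $B\subset\Lambda$, and (12) gives $J_k(B)\ge(\rho/N^5)^\lambda$. Summing Markov's inequality over the possible sets $B$, the probability is at most $\ell^{-\alpha-\tau(1-5\tau)\lambda}$.

(iii) *Neither of these holds, but no suitable patch is open.* The root has diameter less than $N\ell$. So there are at least $\rho/(2N^3)$ offsets $a$, spaced $\lceil N\ell\rceil$ apart, for which $B+ae$ is within $H$ of $y^0$. Given $X$, the corresponding patches are open independently. By Lemma 4, all are closed with probability at most $\exp(-N^2/16)$.

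The second case is the same, with the images exchanged. Therefore
$$p_{k+1}\le\ell^{4m+4-2\alpha}+2\Big(\ell^{-3\lambda/2}+\ell^{-\alpha-\tau(1-5\tau)\lambda}+\exp(-N^2/16)\Big).$$
The exponent $(1+\tau)\alpha_{k+1}$ is at most $(1+\tau)(\alpha+1)$, is at most $\lambda$, and satisfies (14). Since $\alpha\ge c$ and $N\ge\beta^2$, each of the four terms is at most $\frac17\ell_{k+1}^{-\alpha_{k+1}}$. This completes the induction. ■

## 7. False Surfaces.

We can now locate the number of disparities at which false surfaces appear. Let $Q=\{1,\dots,q\}$.

**Theorem 1:** Let $\beta\ge\beta_0(m,\epsilon)$, and let the images be independent. With probability tending to 1 as $n\to\infty$:

(i) if $q\ge n^{(1+\epsilon)m/\beta}$, there is a solution on $\Omega_n$ with values in $Q$;

(ii) if $q\le n^{(1-\epsilon)m/\beta}$, there is none.

Statement (i) also holds for any stereogram with true disparities $d^*\le0$. In that case the solution is wrong at every point.

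Proof:

Part (ii) is Lemma 1 with $g=0$.

For (i), take $g=q/2$, and let $k$ be the first index with $\ell_k\ge n^{(1+\tau)m/\mu}$. For large $n$ we have $\alpha_k=\mu$ and
$$\ell_k\le n^{(1+\tau)^2m/\mu}\le n^{(1+\epsilon/2)m/\beta}=o(q).$$
The surface $u_g$ meets $O(n^m)$ cells with left site in $\Omega_n$. By Proposition 1, one of them is a $k$-trap with probability $O(n^{-\tau m})$.

If none is, $u_g$ is $k$-clear over $\Omega_n$ with no patches. We apply Lemma 2 $k$ times, and then Lemma 3. This gives a solution with $|d-q/2|\le M(\ell_k+1)=o(q)$.

For a stereogram, consider one of these cells. Whether it is a $k$-trap depends on $L$ within $o(q)$ of $x$, and on $R$ within $o(q)$ of $x+(q/2)e$. Since $d^*\le0$, these two sets of bits are independent. So the cell is still a $k$-trap with probability $p_k$, which is all that was used. ■

By Remark (ii) of Section 2, a perfect minimization of the energy could therefore return a surface that is nowhere correct.

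**Theorem 2:** Let $\beta\ge\beta_0(m,\epsilon)$, let the images be independent, and fix a relief $g$. Almost surely:

(i) there is a solution on all of $\mathbb Z^m$ with
$$|d(x)-g(x)|=O\big(|x|^{(1+\epsilon)m/\beta}\big)\quad\text{as }|x|\to\infty,$$
and it can be taken ordered if $g$ is steep;

(ii) no solution satisfies $|d(x)-g(x)|=O(|x|^\theta)$ with $\theta<m/(\beta+1)$.

Proof:

A solution as in (ii) would contradict the conclusion of Lemma 1, with a slightly larger exponent, for all large $n$. This has probability zero.

For (i), put $n_k=\ell_k^{(1-\tau)\mu/m}$. Then $n_k>\ell_{k+1}$ and $n_{k+1}\ge2n_k+1$. By Proposition 1 and the Borel–Cantelli lemma, there is almost surely a $k_0$ such that, for each $k\ge k_0$, $u_g$ meets no $k$-trap with left site in $\Omega_{2n_k}$.

Fix $k_1\ge k_0$ and $W=\Omega_{n_{k_1}}$. Starting with $u^{(k_1)}=u_g$, use Lemma 2 to produce $u^{(k_1-1)},\dots,u^{(0)}$.

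We claim that, for $k_0\le k\le k_1$, the cube of radius $n_k$ about the origin misses the patches of $u^{(k)}$, and $u^{(k)}=u_g$ on it. This is clear for $k=k_1$. If it holds for $k+1$, then every $k$-trap met by $u^{(k+1)}$ has its left site outside $\Omega_{2n_k}$. The last sentence of Lemma 2 then gives the claim for $k$.

Lemma 3 now gives a solution on $W$, ordered if $g$ is steep, with
$$|d-g|\le M(\ell_k+1)\quad\text{on }\Omega_{n_k},\qquad k_0\le k\le k_1 .$$
Let $k_1\to\infty$ along a subsequence on which these integer functions converge pointwise. The limit is a solution on $\mathbb Z^m$ with the same properties. Finally, if $n_{k-1}<|x|\le n_k$, then
$$\ell_k=n_{k-1}^{(1+\tau)m/((1-\tau)\mu)}\le|x|^{(1+\epsilon)m/\beta}.\qquad■$$

**Corollary 1:** In every dimension, one field of fair bits almost surely embeds in an independent one by a colour-preserving Lipschitz injection that maps each row increasingly into itself.

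Proof:

Take $\epsilon=1/4$ and $g(x)=\beta x_1/2$ in Theorem 2. ■

## 8. The Rate of Convergence of Cooperative Networks.

Consider binary networks $\{C_{x,d}(t):x\in\mathbb Z^m,\ d\in Q\}$, loaded so that $C_{x,d}(0)=1$ exactly when $R(x+de)=L(x)$.

We call a network *local* if its cells at $x$ at time $t$ are determined by the initial cells at sites within distance $t$ of $x$. This covers every deterministic nearest-neighbour rule, with any amount of internal memory.

We call it *safe* if, for every pair of binary images and every solution $d:\mathbb Z^m\to Q$, the cells $(x,d(x))$ stay on forever.

An example is the discrete relaxation rule of [RHZ1]:
$$C_{x,d}(t+1)=C_{x,d}(t)\prod_{|x'-x|=1}\ \max_{d'\in Q,\ |d'-d|\le\beta}C_{x',d'}(t).\tag{15}$$

Let $T$ be the first time at which all the cells at the origin are off.

**Theorem 3:** Let $\beta\ge\beta_0(m,\epsilon)$, and let the images be independent. With probability tending to 1 as $q\to\infty$:

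(i) every local safe network has $T\ge q^{(1-\epsilon)\beta/m}$;

(ii) the network (15) has $T\le q^{(1+\epsilon)\beta/m}$.

Statement (i) also holds for any stereogram with $d^*\le0$.

Proof:

(i) Put $n=\lfloor q^{(1-\epsilon)\beta/m}\rfloor$. By Theorem 1, with probability tending to 1 there is a solution $d:\Omega_n\to Q$. Extend it to $\mathbb Z^m$ by truncating each coordinate of $x$ to $[-n,n]$. Outside $\Omega_n$, redefine $L(x)$ to be $R(x+d(x)e)$.

For the altered images, $d$ is a solution everywhere, so a safe network keeps the cell $(0,d(0))$ on. The initial cells over $\Omega_n$ have not changed. By locality, that cell stays on through time $n$ for the original images too.

(ii) Put $n=\lfloor\frac12q^{(1+\epsilon)\beta/m}\rfloor$. Since $(1+\epsilon)\beta>\beta+1$, Lemma 1 shows that, with probability tending to 1, some row of $\Omega_n$ has no solution with values in $Q$.

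Suppose a cell at the origin is on at time $2n$. Following supporting cells backwards in time for at most $n$ steps, we find a cell at the centre of that row that is on at time $n$. Following them for $n$ more steps in each direction along the row produces a solution on the row. This is a contradiction. ■

Remarks:

1. For $\beta=0$, a cell survives $t$ iterations of (15) with probability $2^{-(2t+1)^m}$. The clearing time is then of order $(\log q)^{1/m}$. For large $\beta$ it becomes a high power of $q$.

2. The lower bound concerns safe networks only. It does not apply to a network that may switch off an exact solution because a rival has more support, as a winner-take-all rule is designed to do.

## 9. Conclusions.

When the tolerance $\beta$ is large, the constraints of slowly varying depth are satisfied exactly by unrelated images. In the plane this happens once there are about $n^{2/\beta}$ disparities. Rejecting false matches on the strength of the constraints alone then takes about $q^{\beta/2}$ iterations, and the simplest elimination rule is optimal to first order in the exponent. To that order, both laws are set by a single long run of equal dots: no combination of obstacles, at any number of scales, is substantially worse.

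A faster network must therefore be prepared to discard exact solutions, on the basis of some evidence beyond the constraints.

The results have two limitations. The constant $\beta_0$ is large and has not been computed, so nothing is proved for gradients near 1, which is the range relevant to human vision [BJ1]. Also, for a fixed $\beta$ the exponents are determined only up to the factors $1\pm\epsilon$.
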